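\documentclass[12pt, a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\PO}{\mathcal{P}_N^{\circ}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Mean field games on graphs with congestion at both ends of the edges: an entropy criterion for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean field games on a finite directed graph in which the cost of a jump depends on the distribution of the players. For smooth Hamiltonians and strictly monotone payoffs, Gu\'eant proved uniqueness when a quadratic form built from the Hamiltonian is nonnegative. We show that this form only has to become nonnegative after a multiple of the dissipation of relative entropy is added to it. This covers models with congestion at the node of arrival for which the earlier criterion fails. For costs $\sum_j \big(\ell(\lambda_j)+\lambda_j\tau_{ij}(m_i,m_j)\big)$ with $\nu=\inf\lambda\ell''(\lambda)>0$, $0\le x\partial_x\tau_{ij}\le\alpha$ and $0\le y\partial_y\tau_{ij}\le\beta$, we find the exact threshold: uniqueness holds for all such continuous tolls $\tau_{ij}$ and all graphs, horizons, initial distributions and continuous monotone payoffs if and only if $\alpha+\beta\le4\nu$. Under the same inequality, existence and uniqueness of a solution with positive masses extend to tolls that are singular at empty nodes, provided the initial masses are positive.
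\end{abstract}

\section*{Introduction}

The theory of mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes the equilibria of a large population of identical players by two coupled equations. One runs backward in time and gives the value of a player. The other runs forward and gives the distribution of the population. Because of this structure, smoothness of the data does not give uniqueness on long horizons (see \cite{BF}), and structural conditions are needed. Three lines of work on such conditions are relevant here.

The first is based on the argument of \cite{LL}, in which the difference of two value functions is paired with the difference of the two distributions. Lions \cite{Lions} extended it to games with congestion, where the cost of moving depends on the density. Uniqueness then follows from the nonnegativity of a matrix of derivatives of the Hamiltonian. Achdou and Porretta \cite{AP} developed the corresponding theory of weak solutions.

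The second line looks for other monotone quantities, mostly on continuous state spaces. It includes displacement monotonicity \cite{GMMZ}, anti-monotonicity \cite{MZ} and the conditions of Graber and M\'esz\'aros \cite{GM}. Bansil and M\'esz\'aros \cite{BM} showed that a change of variables can reveal a monotonicity that is not apparent in the data. Cirant and Porretta \cite{CP} used diffusion to compensate for a small defect of monotonicity.

The third line concerns finite state spaces. Gomes, Mohr and Souza \cite{GMS} proved uniqueness under monotonicity assumptions, and Bertucci, Lasry and Lions \cite{BLL} studied abstract monotone systems. Gu\'eant \cite{G} treated general congestion on a directed graph. He proved existence for continuous costs, and uniqueness for strictly monotone payoffs under a nonlocal version of Lions' matrix condition. More recently, Gangbo, Munoz, Wu and Zhang \cite{GMWZ} solved a class of extended systems on the open simplex, with uniqueness under a joint Lasry--Lions condition on the Hamiltonian and the flux. Cecchin, Di Persio and Fraccarolo \cite{CDF} considered a quadratic cost with an additional jump rate that depends on the distribution. They proved uniqueness when the running cost is strongly monotone enough to absorb this dependence. In all these results the Lasry--Lions pairing itself is monotone in time.

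On a graph, it is natural for the cost of a jump to depend on the crowd at the node of arrival as well as at the node of departure. This is one of the motivations given in \cite{G}. Yet the matrix condition can be violated by an arbitrarily small dependence of this kind. For entropic costs with tolls and at least three nodes, it fails as soon as one toll depends on the mass at the node of arrival, and no smooth running payoff restores it (Proposition \ref{fail}).

Our aim is a uniqueness theory that includes such models. We subtract from the Lasry--Lions pairing $\kappa$ times the relative entropy of the two distributions, or its quadratic approximation. The dissipation of entropy along an edge involves both of its ends, and this provides the missing control at the node of arrival. For smooth Hamiltonians we obtain one criterion for each $\kappa\ge0$ (Theorem \ref{general}). The case $\kappa=0$ contains the uniqueness theorem of \cite{G} and removes its strictness assumptions. For $\kappa>0$ we require either positive initial masses or a strictly monotone running payoff.

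We then consider a cost $\ell$ on each jump rate, with $\nu=\inf\lambda\ell''(\lambda)>0$, and a continuous toll $\tau_{ij}(m_i,m_j)$ on each jump, with
\begin{equation}\label{box}
0\le x\,\partial_x\tau_{ij}(x,y)\le\alpha,\qquad 0\le y\,\partial_y\tau_{ij}(x,y)\le\beta\qquad\text{on }(0,1]^2 .
\end{equation}
Uniqueness holds in this class for all graphs, horizons, initial distributions and continuous monotone payoffs if and only if $\alpha+\beta\le4\nu$ (Theorem \ref{sharp}). Congestion at departure and congestion at arrival thus have the same weight. Neither strong monotonicity nor a bound on the value function enters the condition, and the payoffs may vanish. We work throughout in the framework of \cite{G}, and we do not claim to recover the results of \cite{CDF,GMWZ} for their own models.

Several of our tools are classical. These are the decay of relative entropy along a Markov chain, the logarithmic mean, whose role in entropy computations on graphs is known from \cite{Maas}, and the method of continuation for forward-backward systems \cite{PW}. Correcting the pairing by a quadratic term is in the spirit of \cite{BM,MZ}, where the corrections concern the displacement pairing.

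Section 1 presents the model. Section 2 recalls the existence theorem of \cite{G} and extends it to a class of singular tolls. Section 3 contains the uniqueness results, and Section 4 shows that the constant $4\nu$ cannot be improved.

\section{Mean field games on graphs}

\subsection{Notations}

Let $\mathcal{G}$ be a directed graph without loops, with nodes $\mathcal{N}=\{1,\ldots,N\}$ and edge set $\E$. We write $\V(i)=\{j:(i,j)\in\E\}$, $\V^{-1}(i)=\{j:(j,i)\in\E\}$ and $d_i=|\V(i)|$. The set of probability vectors on $\mathcal{N}$ is $\PN$, those with positive coordinates form $\PO$, and $\R^N_0=\{\mu\in\R^N:\sum_i\mu_i=0\}$. The Euclidean norm is $|\cdot|$, and $|\cdot|_1$, $|\cdot|_\infty$ have their usual meaning.

A player at node $i$ chooses rates $\lambda=(\lambda_j)_{j\in\V(i)}\in\R_+^{d_i}$ for jumping to the neighboring nodes. When the population has distribution $m$, she pays $\mathcal{L}(i,\lambda,m)$ and receives $f_i(m)$ per unit of time. At the horizon $T>0$ she receives $g_i(m(T))$. The maps $f,g:\PN\to\R^N$ are always assumed continuous. Since players maximize, we call $f$ \emph{monotone} if
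$$\langle f(m)-f(m'),m-m'\rangle\le0\qquad\text{for all }m,m'\in\PN,$$
and \emph{strictly monotone} if the inequality is strict for $m\ne m'$.

The Hamiltonian is
$$\Ham(i,p,m)=\sup_{\lambda\in\R_+^{d_i}}\big(\lambda\cdot p-\mathcal{L}(i,\lambda,m)\big).$$
It is convex in $p$ and nondecreasing in each $p_j$. Except in the singular case (S) defined below, we assume:
\begin{itemize}
\item[(H)] each $\Ham(i,\cdot,\cdot)$ is finite and differentiable in $p$, and both $\Ham(i,\cdot,\cdot)$ and $\nabla_p\Ham(i,\cdot,\cdot)$ are continuous on $\R^{d_i}\times\PN$.
\end{itemize}
This holds for the continuous, strictly convex and superlinear costs of \cite{G}.

\subsection{Mean field game equations}

For $u\in\R^N$ let $\nabla_iu=(u_j-u_i)_{j\in\V(i)}$. We set
$$H_i(u,m)=\Ham(i,\nabla_iu,m),\qquad \lambda_{ij}(u,m)=\frac{\partial\Ham}{\partial p_j}(i,\nabla_iu,m),\qquad J_{ij}=m_i\lambda_{ij}.$$
Thus $\lambda_{ij}\ge0$ is the optimal rate on the edge $(i,j)$ and $J_{ij}$ is the flux through it. The net inflow at $i$ is $K_i(u,m)=\sum_{j\in\V^{-1}(i)}J_{ji}-\sum_{j\in\V(i)}J_{ij}$, so that
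\begin{equation}\label{parts}
\langle w,K(u,m)\rangle=\sum_{(i,j)\in\E}J_{ij}\,(w_j-w_i)\qquad\text{for all }w\in\R^N.
\end{equation}

\begin{Definition}[The $\mathcal{G}$-MFG equations]
Given $m^0\in\PN$, a solution of the $\mathcal{G}$-MFG equations is a $C^1$ map $(u,m):[0,T]\to\R^N\times\PN$ such that
\begin{equation}\label{mfg}
\dot u+H(u,m)+f(m)=0,\qquad \dot m=K(u,m),\qquad u(T)=g(m(T)),\qquad m(0)=m^0 .
\end{equation}
\end{Definition}

Dropping the incoming fluxes in the equation for $m$ gives the lower bound
\begin{equation}\label{lower}
m_i(t)\ge m_i^0\exp\Big(-\int_0^t\sum_{j\in\V(i)}\lambda_{ij}\Big).
\end{equation}

\subsection{Costs with tolls}

Our explicit results concern costs of the form
\begin{equation}\label{toll}
\mathcal{L}(i,\lambda,m)=\ell_i(\lambda)+\sum_{j\in\V(i)}\lambda_j\,\tau_{ij}(m_i,m_j).
\end{equation}
The toll $\tau_{ij}$ is paid at each jump from $i$ to $j$, and it may have either sign. For some $\nu>0$ we assume:
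\begin{itemize}
\item[(C$_\nu$)] $\ell_i(\lambda)=\nu\sum_j(\lambda_j\log\lambda_j-\lambda_j)+c_i(\lambda)$, where $c_i:\R_+^{d_i}\to\R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite at some point $\lambda_i^*$ with positive coordinates.
\end{itemize}

\emph{Remark 1: Affine functions $c_i$ give Kullback--Leibler control costs, in the spirit of \cite{Todorov}. The cost $\frac12|\lambda|^2$ with the constraints $\lambda_j\ge\nu$ also satisfies (C$_\nu$). More generally, (C$_\nu$) holds for some $\nu>0$ for every proper, lower semicontinuous, strongly convex cost whose admissible rates are bounded away from zero. Such lower bounds on the rates are common, see for instance \cite{BC,CPe}.}

We distinguish a regular and a singular case:
\begin{itemize}
\item[(R)] the tolls are continuous on $[0,1]^2$, and $m^0\in\PN$;
\item[(S)] the tolls are continuous on $(0,1]^2$, $m^0\in\PO$, and solutions are required to satisfy $m(t)\in\PO$ for all $t\in[0,T]$.
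\end{itemize}
Let $h_i(\pi)=\sup_\lambda(\lambda\cdot\pi-\ell_i(\lambda))$. Then
$$H_i(u,m)=h_i(\pi_i),\qquad\text{where }\pi_i=(\pi_{ij})_{j\in\V(i)},\quad \pi_{ij}=u_j-u_i-\tau_{ij}(m_i,m_j).$$
The next lemma shows in particular that (H) holds in case (R).

\begin{Lemma}\label{fenchel}
Under (C$_\nu$), the function $h_i$ is finite and $C^1$. For each $\pi$, the vector $\lambda=\nabla h_i(\pi)$ is the unique maximizer in the definition of $h_i(\pi)$, and its coordinates are positive. For every $\lambda'$ with positive coordinates,
\begin{equation}\label{gap}
h_i(\pi)+\ell_i(\lambda')-\lambda'\cdot\pi\ \ge\ \nu\sum_j\Big(\lambda'_j\log\frac{\lambda'_j}{\lambda_j}-\lambda'_j+\lambda_j\Big).
\end{equation}
\end{Lemma}

\textit{Proof:}

Since $c_i$ has an affine minorant, $\ell_i$ is superlinear. It is also lower semicontinuous and strictly convex on its domain. Hence $h_i$ is finite and the maximizer $\lambda$ is unique. The convex function $h_i$ is therefore $C^1$, with gradient $\lambda$.

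Suppose that a coordinate of $\lambda$ vanishes. Along the segment $\lambda+t(\lambda_i^*-\lambda)$, the function $c_i$ increases by at most a constant times $t$, while the entropy term has derivative $-\infty$ at $t=0$. This contradicts optimality.

The entropy term is thus differentiable at $\lambda$, and optimality gives
$$c_i(\lambda')\ge c_i(\lambda)+\sum_j(\pi_j-\nu\log\lambda_j)(\lambda'_j-\lambda_j).$$
The left side of (\ref{gap}) equals $\ell_i(\lambda')-\ell_i(\lambda)-\pi\cdot(\lambda'-\lambda)$, so (\ref{gap}) follows.\qed

\section{Existence result}

The first two statements of this section come from \cite{G}. We include the short arguments because we need them under (H) alone, and with an additional parameter.

\begin{Lemma}[A priori bound]\label{bound}
Assume (H). Let $m:[0,T]\to\PN$ and $\phi:[0,T]\to\R^N$ be continuous, and let $\psi\in\R^N$ and $s\in[0,1]$. The equation $\dot u+s(H(u,m)+\phi)=0$ with $u(T)=\psi$ has a unique solution on $[0,T]$, and
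$$\sup_t|u(t)|_\infty\le|\psi|_\infty+T\Big(\sup_t|\phi(t)|_\infty+\max_{\PN}|H(0,\cdot)|_\infty\Big).$$
\end{Lemma}

\textit{Proof:}

The map $H$ is locally Lipschitz in $u$, uniformly in $m$, so it suffices to prove the bound on the interval of existence. If $u_i$ is a largest coordinate of $u$, then $\nabla_iu\le0$ and $H_i(u,m)\le H_i(0,m)$. Hence $-\frac{d}{dt}\max_iu_i\le|\phi|_\infty+|H(0,m)|_\infty$ almost everywhere. The smallest coordinate is treated in the same way.\qed

\begin{Proposition}[Gu\'eant]\label{exG}
Under (H), the $\mathcal{G}$-MFG equations have a solution for every $m^0\in\PN$.
\end{Proposition}

\textit{Proof:}

For $m\in C([0,T],\PN)$, let $u$ be given by Lemma \ref{bound} with $s=1$, $\phi=f(m)$ and $\psi=g(m(T))$. Let $\Theta(m)$ be the flow of distributions of the Markov chain with initial law $m^0$ and rates $\lambda_{ij}(u(t),m(t))$. The map $\Theta$ is continuous. The rates are bounded independently of $m$, so the range of $\Theta$ is uniformly Lipschitz in time. Schauder's theorem gives a fixed point.\qed

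This result does not apply to the toll $\alpha\log x+\beta\log y$, which is the extreme case of (\ref{box}). To include it we prove a lower bound on the masses. A bound of this type is obtained in \cite{GMWZ} for a different class of systems.

\begin{Theorem}[Existence for singular tolls]\label{exS}
Consider the cost (\ref{toll}) under (C$_\nu$), in case (S). Assume that the tolls are bounded above, and that for each $\epsilon>0$ there is a constant $C_\epsilon$ such that
\begin{equation}\label{sing}
\tau_{ij}(x,y)\ge-\frac\epsilon x-\frac\epsilon y-C_\epsilon\qquad\text{for }(i,j)\in\E,\ (x,y)\in(0,1]^2 .
\end{equation}
Then the $\mathcal{G}$-MFG equations have a solution.
\end{Theorem}

\textit{Proof:}

Replace the tolls by $\tau_{ij}(\max(x,1/n),\max(y,1/n))$. The truncated tolls satisfy the same two bounds. Proposition \ref{exG} gives a solution $(u,m)$ of the truncated problem, whose masses are positive by (\ref{lower}). We show that
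$$\Sigma=\int_0^T\sum_{(i,j)\in\E}\lambda_{ij}\,dt$$
is bounded independently of $n$. By (\ref{lower}), the truncation is then inactive for large $n$, which proves the theorem. No constant below depends on $n$.

Let $m^*(t)$ be the distribution of the chain with initial law $m^0$ and constant rates $\lambda^*_{ij}$. There is $c_*>0$ such that $m_i^*(t)\ge c_*$ for all $i$ and $t$. Write $\lambda_i=(\lambda_{ij})_j$. Summing by parts as in (\ref{parts}), and using $\lambda_i\cdot\pi_i-h_i(\pi_i)=\ell_i(\lambda_i)$, we get
\begin{align*}
\frac{d}{dt}\langle u,m-m^*\rangle={}&-\langle f(m),m-m^*\rangle-\sum_{\E}m_i^*\lambda^*_{ij}\tau_{ij}+\sum_im_i^*\big(h_i(\pi_i)-\lambda_i^*\cdot\pi_i\big)\\
&+\sum_im_i\ell_i(\lambda_i)+\sum_{\E}J_{ij}\tau_{ij}.
\end{align*}
The integral of the left side is $\langle g(m(T)),m(T)-m^*(T)\rangle$, which is bounded. The first two terms on the right are bounded below. By (\ref{gap}) with $\lambda'=\lambda_i^*$, the third is at least $\frac12\nu c_*\sum_\E\lambda_{ij}-C$. Superlinearity gives $\ell_i(\lambda_i)\ge C_\epsilon\sum_j\lambda_{ij}-C'_\epsilon$. By (\ref{sing}), the second line is therefore at least
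$$-\epsilon\sum_\E\Big(\lambda_{ij}+\frac{J_{ij}}{m_j}\Big)-C'_\epsilon .$$
Finally, dividing the equation for $m_j$ by $m_j$ and summing over $j$ gives
$$\int_0^T\sum_\E\frac{J_{ij}}{m_j}\,dt=\Sigma+\sum_j\log\frac{m_j(T)}{m_j^0}\le\Sigma+C .$$
Altogether $\frac12\nu c_*\Sigma\le2\epsilon\Sigma+C''_\epsilon$, and we take $\epsilon=\nu c_*/8$.\qed

\section{Uniqueness}

\subsection{A general criterion}

In this subsection the cost may depend on the whole distribution in any way. We assume that the Hamiltonian is \emph{smooth}, meaning that $\Ham(i,\cdot,\cdot)$ and $\nabla_p\Ham(i,\cdot,\cdot)$ are $C^1$ on $\R^{d_i}\times\PN$, up to the boundary.

Fix $(u,m)\in\R^N\times\PO$. For a function $F$ of $(u,m)$, we denote by $\delta F=\delta F(v,\mu)$ its derivative in the direction $(v,\mu)\in\R^N\times\R^N_0$. With $\xi_i=\mu_i/m_i$, we define the quadratic forms
\begin{align*}
Q_0(v,\mu)&=\sum_{(i,j)\in\E}m_i\,\delta\lambda_{ij}(v,\mu)\,(v_j-v_i)-\langle\mu,\delta H(0,\mu)\rangle,\\
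R(v,\mu)&=\sum_{(i,j)\in\E}m_i\Big(\lambda_{ij}(\xi_j-\xi_i)^2-2\,\delta\lambda_{ij}(v,\mu)\,(\xi_j-\xi_i)\Big),\\
Q_\kappa&=Q_0+\kappa R .
\end{align*}
If $M$ is the block matrix of \cite[Theorem 2]{G}, evaluated at $(\nabla_1u,\ldots,\nabla_Nu,m)$, then $Q_0(v,\mu)=VMV'$ for the row vector $V=(\mu,\nabla_1v,\ldots,\nabla_Nv)$. That theorem gives uniqueness when $M\ge0$ everywhere and both $f$ and $g$ are strictly monotone. It is therefore contained in case (b) of the following result.

\begin{Theorem}[Uniqueness]\label{general}
Let the Hamiltonian be smooth. Assume that there is $\kappa\ge0$ such that, at every $(u,m)\in\R^N\times\PO$,
\begin{equation}\label{crit}
Q_\kappa\ge0\quad\text{on }\R^N\times\R^N_0 .
\end{equation}
Assume that $f$ is monotone and that
$$\langle g(m)-g(m'),m-m'\rangle\le\kappa\,|m-m'|_1^2\qquad\text{for all }m,m'\in\PN .$$
Then, for every $T>0$, the $\mathcal{G}$-MFG equations have exactly one solution in each of the following cases:
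\begin{itemize}
\item[(a)] $m^0\in\PO$;
\item[(b)] $m^0\in\PN$ and $\kappa=0$;
\item[(c)] $m^0\in\PN$ and $f$ is strictly monotone.
\end{itemize}
\end{Theorem}

The proof in \cite{G} integrates $Q_0$ along the segment joining two solutions. This relies on the pairing being bilinear, which the corrected pairing is not. We shall instead join the two solutions by a curve of equilibria of auxiliary games, in which the payoffs do not depend on $m$:
\begin{equation}\label{aux}
\dot u+s\big(H(u,m)+\phi(t)\big)=0,\qquad \dot m=sK(u,m).
\end{equation}
Here $\phi$ is continuous and $s\in[0,1]$. We begin with an estimate for the linearization of this system.

\begin{Lemma}\label{lin}
Assume (\ref{crit}). Let $(u,m)$ solve (\ref{aux}) on $[0,T]$, with values in a compact set $\mathcal{K}\subset\R^N\times\PO$. Let $\chi$ be continuous, and let $(v,\mu):[0,T]\to\R^N\times\R^N_0$ solve
$$\dot v+s\big(\delta H(v,\mu)+\chi(t)\big)=0,\qquad\dot\mu=s\,\delta K(v,\mu),\qquad\mu(0)=0 .$$
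Then
\begin{equation}\label{linest}
\langle v(T),\mu(T)\rangle+s\int_0^T\langle\chi,\mu\rangle\,dt\ \ge\ \kappa|\mu(T)|_1^2+c\sup_t|\mu(t)|^2,
\end{equation}
where $c>0$ depends only on $\Ham$, $\kappa$, $T$ and $\mathcal{K}$. If $\kappa=0$, then $c$ depends on $\mathcal{K}$ only through a bound on $|u|$.
\end{Lemma}

\textit{Proof:}

We have $\delta H_i(v,\mu)=\sum_j\lambda_{ij}(v_j-v_i)+\delta H_i(0,\mu)$ and $\delta J_{ij}=\mu_i\lambda_{ij}+m_i\delta\lambda_{ij}$. Differentiating (\ref{parts}), we obtain
$$\frac{d}{dt}\langle v,\mu\rangle=sQ_0(v,\mu)-s\langle\chi,\mu\rangle .$$
In the same way,
\begin{align*}
\frac{d}{dt}\sum_i\frac{\mu_i^2}{m_i}&=\sum_i\big(2\xi_i\dot\mu_i-\xi_i^2\dot m_i\big)\\
&=s\sum_\E m_i\Big(2(\lambda_{ij}\xi_i+\delta\lambda_{ij})(\xi_j-\xi_i)-\lambda_{ij}(\xi_j^2-\xi_i^2)\Big)=-sR(v,\mu).
\end{align*}
The left side of (\ref{linest}) is therefore equal to
$$\kappa\sum_i\frac{\mu_i(T)^2}{m_i(T)}+s\int_0^TQ_\kappa(v,\mu)\,dt .$$
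The first term is at least $\kappa|\mu(T)|_1^2$, by the Cauchy--Schwarz inequality.

For the second term, write $Sv=\delta K(v,0)$. Then
$$\langle w,Sv\rangle=\sum_im_i\,\nabla_iw\cdot\nabla^2_{pp}\Ham(i,\nabla_iu,m)\,\nabla_iv .$$
Thus $S$ is symmetric and nonnegative, and $\langle v,Sv\rangle=Q_\kappa(v,0)$. By (\ref{crit}), $\sqrt{Q_\kappa}$ is a seminorm, so
$$|Sv|\le\|S\|^{1/2}\sqrt{Q_\kappa(v,0)}\le\|S\|^{1/2}\Big(\sqrt{Q_\kappa(v,\mu)}+\sqrt{Q_\kappa(0,\mu)}\Big).$$
Since $\dot\mu=sSv+s\,\delta K(0,\mu)$ and $s\le\sqrt s\le1$, we find
$$|\dot\mu|\le C\Big(|\mu|+\sqrt{sQ_\kappa(v,\mu)}\Big).$$
Gronwall's lemma gives $\sup_t|\mu|^2\le C's\int_0^TQ_\kappa(v,\mu)\,dt$, which proves (\ref{linest}). Negative powers of the masses occur only in $R$, and this gives the last assertion.\qed

\textit{Proof of Theorem \ref{general}:}

Existence is Proposition \ref{exG}. We prove uniqueness in three steps.

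\emph{Step 1: the auxiliary games.} Fix $m^0\in\PO$. Take continuous maps $\phi^0,\phi^1:[0,T]\to\R^N$ and vectors $\psi^0,\psi^1\in\R^N$. Set $\phi^\theta=(1-\theta)\phi^0+\theta\phi^1$, and define $\psi^\theta$ likewise. We claim that for each $(s,\theta)\in[0,1]^2$ there is exactly one solution of (\ref{aux}) with
$$\phi=\phi^\theta,\qquad m(0)=m^0,\qquad u(T)=\psi^\theta,$$
and that it is a $C^1$ function of $(s,\theta)$.

For $w\in\R^N$, solve (\ref{aux}) forward from $(u(0),m(0))=(w,m^0)$, with $\phi=\phi^\theta$, and put $\Phi(s,\theta,w)=u(T)-\psi^\theta$. The map $\Phi$ is $C^1$ on the open set of those $(s,\theta,w)\in\R^{2+N}$ for which the trajectory exists in $\R^N\times\PO$ up to time $T$. Let $Z$ be the set of its zeros with $(s,\theta)\in[0,1]^2$. By Lemma \ref{bound} and (\ref{lower}), the corresponding trajectories stay in one compact set $\mathcal{K}\subset\R^N\times\PO$. By Ascoli's theorem, $Z$ is then compact.

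At a point of $Z$, a vector in the kernel of $\partial_w\Phi$ is the initial value $v(0)$ of a solution of the linearized system with $\chi=0$, $\mu(0)=0$ and $v(T)=0$. Lemma \ref{lin} gives $\mu\equiv0$. Then $v$ solves a homogeneous linear equation and vanishes at $T$, so $v(0)=0$. Hence $\partial_w\Phi$ is invertible on $Z$.

By the implicit function theorem and the compactness of $Z$, the number of points of $Z$ above $(s,\theta)$ is finite and locally constant. It equals $1$ for $s=0$, because $\Phi(0,\theta,w)=w-\psi^\theta$. This proves the claim.

\emph{Step 2: an inequality between auxiliary equilibria.} Take $s=1$, and call $\tilde m$ and $\hat m$ the distributions obtained for $\theta=0$ and $\theta=1$. The derivative $(v,\mu)$ of the solution with respect to $\theta$ solves the system of Lemma \ref{lin}, with $\chi=\phi^1-\phi^0$ and $v(T)=\psi^1-\psi^0$. These two data do not depend on $\theta$, and $\int_0^1\mu\,d\theta=\hat m-\tilde m$. We integrate (\ref{linest}) in $\theta$ and apply Jensen's inequality to its right side:
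\begin{equation}\label{mono}
\begin{split}
\langle\psi^1-\psi^0,\hat m(T)-\tilde m(T)\rangle&+\int_0^T\langle\phi^1-\phi^0,\hat m-\tilde m\rangle\,dt\\
&\ge\ \kappa|\hat m(T)-\tilde m(T)|_1^2+c\sup_t|\hat m(t)-\tilde m(t)|^2 .
\end{split}
\end{equation}

\emph{Step 3: conclusion.} Now let $(\hat u,\hat m)$ and $(\tilde u,\tilde m)$ be two solutions of (\ref{mfg}). In case (a), they are the solutions of Step 1 for the data
\begin{equation}\label{data}
\phi^1=f(\hat m),\quad\psi^1=g(\hat m(T)),\qquad\phi^0=f(\tilde m),\quad\psi^0=g(\tilde m(T)).
\end{equation}
The hypotheses on $f$ and $g$, together with (\ref{mono}), give $\hat m=\tilde m$.

In cases (b) and (c), choose $m^{0,n}\in\PO$ converging to $m^0$. Let $\hat m^n$ solve $\dot m=K(\hat u,m)$ with initial value $m^{0,n}$. It stays in $\PO$ by (\ref{lower}). It converges uniformly to $\hat m$, because $K(\hat u(t),\cdot)$ is Lipschitz on $\PN$, uniformly in $t$. The pair $(\hat u,\hat m^n)$ solves (\ref{aux}) with $s=1$ and with the running payoff
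$$\phi^{1,n}=f(\hat m)+H(\hat u,\hat m)-H(\hat u,\hat m^n),$$
which converges uniformly to $f(\hat m)$. Define $\tilde m^n$ and $\phi^{0,n}$ in the same way, and apply (\ref{mono}) to the two pairs.

Letting $n\to\infty$, we obtain (\ref{mono}) for the data (\ref{data}), with $c=0$. Hence
$$\int_0^T\langle f(\hat m)-f(\tilde m),\hat m-\tilde m\rangle\,dt\ge0,$$
which gives $\hat m=\tilde m$ in case (c). In case (b), Lemmas \ref{bound} and \ref{lin} show that $c>0$ can be chosen independently of $n$, and again $\hat m=\tilde m$. In all cases $\hat u=\tilde u$ by Lemma \ref{bound}.\qed

\emph{Remark 2: The proof uses (\ref{crit}) only for $|u|_\infty\le\rho$, where $\rho$ is any number larger than $\max|g|_\infty+T(\max|f|_\infty+\max|H(0,\cdot)|_\infty)$.}

\subsection{Tolls depending on both ends of an edge}

We return to the costs (\ref{toll}), with tolls that are $C^1$ on $(0,1]^2$. Their logarithmic derivatives are
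$$a_{ij}(x,y)=x\,\partial_x\tau_{ij}(x,y),\qquad b_{ij}(x,y)=y\,\partial_y\tau_{ij}(x,y).$$
For $\kappa\in[0,\nu]$, let
$$E_\kappa=\Big\{(a,b)\in\R^2:\ \frac{a^2}{\nu-\kappa}+\frac{b^2}{\kappa}\le4(a+b)\Big\},$$
with the conventions $0/0=0$ and $t/0=+\infty$ for $t>0$. This set is bounded. It is a filled ellipse for $0<\kappa<\nu$, while $E_0=[0,4\nu]\times\{0\}$. Each edge will contribute the quadratic form
$$q_\kappa^{a,b}(\eta,\xi,\xi')=(\nu-\kappa)(\eta-\xi)^2+\kappa(\eta-\xi')^2+\eta\,(a\xi+b\xi').$$
If $(a,b)\in E_\kappa$, then minimizing over $\xi$ and $\xi'$ gives
\begin{equation}\label{qpos}
q_\kappa^{a,b}(\eta,\xi,\xi')\ge\Big(a+b-\frac{a^2}{4(\nu-\kappa)}-\frac{b^2}{4\kappa}\Big)\eta^2\ge0 .
\end{equation}

We first check that taking $\kappa>0$ in Theorem \ref{general} enlarges the class of admissible Hamiltonians.

\begin{Proposition}\label{fail}
Consider the cost (\ref{toll}) under (C$_\nu$), with $c_i=0$ and with tolls in $C^1([0,1]^2)$.
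\begin{itemize}
\item[(i)] If all the maps $(a_{ij},b_{ij})$ take their values in $E_\kappa$, then (\ref{crit}) holds.
\item[(ii)] Suppose that $N\ge3$ and that $b_{ij}(m_i,m_j)\ne0$ for one edge $(i,j)$ and one $m\in\PO$. Then there is a fixed direction $(v,\mu)$ such that, at this $m$, $\inf_{u}Q_0(v,\mu)=-\infty$.
\end{itemize}
\end{Proposition}

\textit{Proof:}

Here $\lambda_{ij}=e^{\pi_{ij}/\nu}$ and $H_i=\nu\sum_j\lambda_{ij}$. We have $\delta\tau_{ij}=a_{ij}\xi_i+b_{ij}\xi_j$. Put $r_{ij}=(v_j-v_i-\delta\tau_{ij})/\nu$ and $\eta_{ij}=\xi_i+r_{ij}$. Then $\delta\lambda_{ij}=\lambda_{ij}r_{ij}$ and $\delta H_i(0,\mu)=-\sum_j\lambda_{ij}\delta\tau_{ij}$. It follows that
$$Q_0=\sum_\E J_{ij}\big(\nu r_{ij}^2+\eta_{ij}\delta\tau_{ij}\big),\qquad R=\sum_\E J_{ij}\big((\eta_{ij}-\xi_j)^2-r_{ij}^2\big).$$
Hence $Q_\kappa=\sum_\E J_{ij}\,q_\kappa^{a_{ij},b_{ij}}(\eta_{ij},\xi_i,\xi_j)$, and (i) follows from (\ref{qpos}).

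For (ii), take $\xi_i=1$ and $\xi_j=-(1+a_{ij})/b_{ij}$, and use a third node to make $\sum_k\mu_k=0$. Choose $v$ so that $r_{ij}=0$. The coefficient of $J_{ij}$ in $Q_0$ is then $-1$, and the coefficients of the other fluxes do not depend on $u$. Let $u_j=n$, $u_i=-n$, and $u_k=0$ otherwise. Then $J_{ij}$ is a positive multiple of $e^{2n/\nu}$, and every other flux is $O(e^{n/\nu})$. Thus $Q_0(v,\mu)\to-\infty$.\qed

For example, the toll $\tau_{ij}(x,y)=\beta y$ with $0<\beta\le4\nu$ satisfies (\ref{crit}) with $\kappa=\beta/4$. It violates the condition $M\ge0$ of \cite{G} on every graph with at least three nodes and one edge. Moving a $C^1$ running payoff into the Hamiltonian changes $Q_0$ by a term independent of $u$. So the joint Lasry--Lions condition, required for all $u$, fails as well, however strongly monotone this payoff is.

For costs with tolls, the corrected pairing can also be computed directly on two solutions. This removes the smoothness assumption on the Hamiltonian and, for monotone $g$, the distinction between cases (a), (b) and (c).

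\begin{Theorem}[Uniqueness with tolls]\label{tolls}
Consider the cost (\ref{toll}) under (C$_\nu$), in case (R) or (S), with tolls that are $C^1$ on $(0,1]^2$. Assume that there is $\kappa\in[0,\nu]$ such that
$$\big(a_{ij}(x,y),b_{ij}(x,y)\big)\in E_\kappa\qquad\text{for all }(i,j)\in\E\text{ and }(x,y)\in(0,1]^2 .$$
If $f$ and $g$ are monotone, then for every $T>0$ the $\mathcal{G}$-MFG equations have at most one solution.
\end{Theorem}

The proof rests on the following elementary inequality.

\begin{Lemma}\label{logmean}
Let $A,B>0$ and $\eta=\log(A/B)$. Let $\Lambda=(A-B)/\eta$ be their logarithmic mean, with $\Lambda=A$ if $A=B$. Then, for every $z\in\R$,
$$(A-B)(\eta-z)+A(e^{-z}-1)+B(e^z-1)\ \ge\ \Lambda\,(\eta-z)^2 .$$
\end{Lemma}

\textit{Proof:}

Let $G=\sqrt{AB}$ and $s=\eta/2$. Then $A=Ge^s$, $B=Ge^{-s}$ and $\Lambda=G\sinh(s)/s$. The function $t\mapsto\cosh\sqrt t$ is convex on $\R_+$, since its power series has nonnegative coefficients. Its tangent at $t=s^2$ gives
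$$A(e^{-z}-1)+B(e^z-1)=2G\big(\cosh(z-s)-\cosh s\big)\ge\Lambda\big((z-s)^2-s^2\big)=\Lambda(z^2-z\eta).$$
It remains to add $(A-B)(\eta-z)=\Lambda(\eta^2-z\eta)$.\qed

\textit{Proof of Theorem \ref{tolls}:}

Let $(\hat u,\hat m)$ and $(\tilde u,\tilde m)$ be two solutions. In this proof $v=\hat u-\tilde u$ and $\mu=\hat m-\tilde m$. By Lemma \ref{fenchel} and continuity, the rates of both solutions lie between two positive constants on $[0,T]$. The constants below may depend on the two solutions.

\emph{Step 1: empty nodes.} Let $\mathcal{S}$ be the set of nodes that can be reached from the support of $m^0$, including the support itself. For $i\in\mathcal{S}$, let $k_i\ge0$ be the length of a shortest path from the support to $i$. No edge leaves $\mathcal{S}$, so the nodes outside $\mathcal{S}$ stay empty in both solutions. From now on, all sums are restricted to nodes of $\mathcal{S}$ and to edges between them.

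For $m=\hat m$ or $m=\tilde m$, we claim that
$$c\,t^{k_i}\le m_i(t)\le C\,t^{k_i}\qquad\text{for }i\in\mathcal{S},\ t\in(0,T].$$
For the upper bound, suppose that $m_j\le Ct^k$ whenever $k_j\ge k$, which is true for $k=0$. If $k_i\ge k+1$, then $m_i(0)=0$ and all predecessors $j$ of $i$ have $k_j\ge k$. Hence $\dot m_i\le C't^k$ and $m_i\le C't^{k+1}$. The lower bound holds for $k_i=0$ by (\ref{lower}). If $k_i\ge1$, there is a predecessor $j$ with $k_j=k_i-1$. Then $\dot m_i\ge cm_j-Cm_i$, and the lower bound follows by induction.

Consequently, the functions
$$\xi_i=\log\frac{\hat m_i}{\tilde m_i},\qquad\eta_{ij}=\log\frac{\hat J_{ij}}{\tilde J_{ij}}$$
are well defined and bounded on $(0,T]$. The symmetrized relative entropy
$$D(t)=\sum_i\xi_i(t)\mu_i(t)\ge0$$
is $C^1$ on $(0,T]$, and it tends to $0$ as $t\to0$.

\emph{Step 2: the corrected pairing.} Let $\Gamma_{ij}(z)$ be the left side of the inequality in Lemma \ref{logmean} for $A=\hat J_{ij}$ and $B=\tilde J_{ij}$, and let $\Lambda_{ij}>0$ be the corresponding logarithmic mean. We use (\ref{parts}), the relation $v_j-v_i=\hat\pi_{ij}-\tilde\pi_{ij}+\hat\tau_{ij}-\tilde\tau_{ij}$, and the identity $h_i(\pi_i)=\lambda_i\cdot\pi_i-\ell_i(\lambda_i)$ for each solution. This gives
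\begin{align*}
\frac{d}{dt}\langle v,\mu\rangle={}&-\langle f(\hat m)-f(\tilde m),\mu\rangle+\sum_\E(\hat J_{ij}-\tilde J_{ij})(\hat\tau_{ij}-\tilde\tau_{ij})\\
&+\sum_i\hat m_i\big(h_i(\tilde\pi_i)+\ell_i(\hat\lambda_i)-\hat\lambda_i\cdot\tilde\pi_i\big)+\sum_i\tilde m_i\big(h_i(\hat\pi_i)+\ell_i(\tilde\lambda_i)-\tilde\lambda_i\cdot\hat\pi_i\big).
\end{align*}
We apply (\ref{gap}) to the last two sums, noting that
$$\log\frac{\hat\lambda_{ij}}{\tilde\lambda_{ij}}=\eta_{ij}-\xi_i,\qquad\hat m_i\tilde\lambda_{ij}=\tilde J_{ij}e^{\xi_i},\qquad\tilde m_i\hat\lambda_{ij}=\hat J_{ij}e^{-\xi_i}.$$
Since $f$ is monotone, the result is
\begin{equation}\label{pair}
\frac{d}{dt}\langle v,\mu\rangle\ge\sum_\E\Big(\nu\,\Gamma_{ij}(\xi_i)+\Lambda_{ij}\eta_{ij}(\hat\tau_{ij}-\tilde\tau_{ij})\Big).
\end{equation}
Conservation of mass and (\ref{parts}) also give
\begin{equation}\label{ent}
\frac{dD}{dt}=\sum_i\Big((\xi_i-e^{-\xi_i})\frac{d\hat m_i}{dt}-(\xi_i+e^{\xi_i})\frac{d\tilde m_i}{dt}\Big)=\sum_\E\big(\Gamma_{ij}(\xi_i)-\Gamma_{ij}(\xi_j)\big).
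\end{equation}
Apply the mean value theorem to $\theta\mapsto\tau_{ij}(\tilde m_ie^{\theta\xi_i},\tilde m_je^{\theta\xi_j})$ on $[0,1]$. It provides $(a,b)\in E_\kappa$, depending on the edge and on $t$, such that $\hat\tau_{ij}-\tilde\tau_{ij}=a\xi_i+b\xi_j$. Set $W=\langle v,\mu\rangle-\kappa D$. By (\ref{pair}), (\ref{ent}), Lemma \ref{logmean} and (\ref{qpos}),
\begin{align*}
\frac{dW}{dt}&\ge\sum_\E\Big((\nu-\kappa)\Gamma_{ij}(\xi_i)+\kappa\,\Gamma_{ij}(\xi_j)+\Lambda_{ij}\eta_{ij}(a\xi_i+b\xi_j)\Big)\\
&\ge\sum_\E\Lambda_{ij}\,q_\kappa^{a,b}(\eta_{ij},\xi_i,\xi_j)\ \ge\ 0 .
\end{align*}
On the other hand $W(0+)=0$, and the monotonicity of $g$ gives $W(T)\le-\kappa D(T)\le0$. Hence $W\equiv0$. It follows that $\kappa D(T)=0$, and that $q_\kappa^{a,b}(\eta_{ij},\xi_i,\xi_j)=0$ on each edge for all $t\in(0,T]$.

\emph{Step 3: the case of equality.} The gradient of a nonnegative quadratic form vanishes wherever the form does. Differentiating $q_\kappa^{a,b}$ with respect to $\eta$, we get
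\begin{equation}\label{eq}
2\nu\,\eta_{ij}=\big(2(\nu-\kappa)-a\big)\xi_i+(2\kappa-b)\,\xi_j .
\end{equation}
The coefficients are bounded because $E_\kappa$ is. We shall also use the elementary bounds
$$|\hat J_{ij}-\tilde J_{ij}|\le C\max(\hat m_i,\tilde m_i)\,|\eta_{ij}|,\qquad\min(\hat m_i,\tilde m_i)\,|\xi_i|\le|\mu_i| .$$

If $\kappa>0$, then $D(T)=0$, so $\mu(T)=0$. On each interval $[t_0,T]$ with $t_0>0$ the masses are bounded below, and (\ref{eq}) gives $|\dot\mu|\le C(t_0)|\mu|$. Gronwall's lemma, applied backward from $T$, shows that $\mu\equiv0$.

If $\kappa=0$, then $b=0$ and (\ref{eq}) gives $|\eta_{ij}|\le C|\xi_i|$. Since $\xi_i$ is bounded, $|\hat J_{ij}-\tilde J_{ij}|\le C|\mu_i|$ on all of $(0,T]$. Thus $|\dot\mu|\le C|\mu|$, and $\mu(0)=0$ implies $\mu\equiv0$.

In both cases $\hat u$ and $\tilde u$ solve the same backward equation, which is locally Lipschitz in $u$, with the same terminal value. Hence $\hat u=\tilde u$.\qed

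\begin{Corollary}\label{cor}
Consider the cost (\ref{toll}) under (C$_\nu$), in case (R) or (S). Assume that the tolls are $C^1$ on $(0,1]^2$ and satisfy (\ref{box}) with $\alpha+\beta\le4\nu$. If $f$ and $g$ are monotone, then for every $T>0$ the $\mathcal{G}$-MFG equations have exactly one solution.
\end{Corollary}

\textit{Proof:}

Take $\kappa=\beta/4$. If $0\le a\le\alpha\le4(\nu-\kappa)$ and $0\le b\le4\kappa$, then $a^2/(\nu-\kappa)\le4a$ and $b^2/\kappa\le4b$. So Theorem \ref{tolls} applies. Existence follows from Proposition \ref{exG} in case (R). In case (S) it follows from Theorem \ref{exS}, because (\ref{box}) implies
$$\tau_{ij}(1,1)+\alpha\log x+\beta\log y\le\tau_{ij}(x,y)\le\tau_{ij}(1,1).$$
This completes the proof.\qed

\emph{Remark 3: In case (S), the corollary applies to the Hamiltonian
$$\Ham(i,p,m)=\sum_{j\in\V(i)}\frac{w_{ij}\,e^{p_j}}{m_i^{\alpha}\,m_j^{\beta}},\qquad w_{ij}>0,\quad\alpha,\beta\ge0,\quad\alpha+\beta\le4 .$$
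This is an analogue of Lions' congestion model in which both ends of an edge slow the players down.}

\section{Optimality of the threshold}

We now show that Corollary \ref{cor} gives the best possible constant for each twice differentiable cost that is the same on all edges. Let $I\subset\R_+$ be a closed interval with nonempty interior $I^\circ$. Let $\ell$ be continuous on $I$, of class $C^2$ on $I^\circ$, and equal to $+\infty$ outside $I$. We assume that
$$\nu:=\inf_{\lambda\in I^\circ}\lambda\,\ell''(\lambda)>0,$$
and we take $\ell_i(\lambda)=\sum_j\ell(\lambda_j)$ in (\ref{toll}). Then (C$_\nu$) holds.

\begin{Theorem}[Exact threshold]\label{sharp}
For such a cost $\ell$ and for $\alpha,\beta\ge0$, the following are equivalent.
\begin{itemize}
\item[(i)] $\alpha+\beta\le4\nu$.
\item[(ii)] The $\mathcal{G}$-MFG equations have exactly one solution for every finite directed graph, all tolls in $C([0,1]^2)\cap C^1((0,1]^2)$ satisfying (\ref{box}), every $T>0$, every $m^0\in\PN$, and all continuous monotone $f$ and $g$.
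\end{itemize}
If $\alpha+\beta>4\nu$, uniqueness fails on a directed cycle, with the same smooth toll on every edge, a uniform initial distribution, and affine strictly monotone payoffs.
\end{Theorem}

\textit{Proof:}

Corollary \ref{cor} shows that (i) implies (ii). Assume now that $\alpha+\beta>4\nu$. We construct two trajectories with the same initial distribution and with a negative pairing at time $T$. We then choose $g$ so that both are equilibria.

\emph{Step 1: a reference trajectory.} Choose $\lambda_0\in I^\circ$ and $\epsilon>0$ such that the numbers
$$\nu_0=\lambda_0\ell''(\lambda_0),\qquad a=\frac{\alpha}{1+\epsilon},\qquad b=\frac{\beta}{1+\epsilon},\qquad\rho=\frac{a+b}{2\nu_0}$$
satisfy $\rho>2$. Take the cycle with nodes $n\in\mathbb{Z}/N\mathbb{Z}$ and edges $(n,n+1)$, where $N\ge3$. On each edge put the toll
$$\tau(x,y)=\alpha\log\frac{Nx+\epsilon}{1+\epsilon}+\beta\log\frac{Ny+\epsilon}{1+\epsilon}-\ell'(\lambda_0),$$
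which is smooth on $[0,1]^2$ and satisfies (\ref{box}).

The convex conjugate $h$ of $\ell$ is $C^2$ near $\pi_0=\ell'(\lambda_0)$, with $h'(\pi_0)=\lambda_0$ and $h''(\pi_0)=\lambda_0/\nu_0$. Let $\bar m$ be the uniform distribution, and let $f(m)=-\gamma(m-\bar m)$ with $\gamma\ge0$. The constant flow $\bar m$ and the functions $\bar u_n(t)=-t\,h(\pi_0)$ solve the two differential equations in (\ref{mfg}).

\emph{Step 2: the linearized system.} Take first $\gamma=0$, and write $\xi=N\mu$. The linearization at $(\bar u,\bar m)$ is
$$\dot v_n=-\lambda_0\,\delta\pi_n,\qquad\dot\xi_n=\lambda_0(\eta_{n-1}-\eta_n),$$
where $\delta\pi_n=v_{n+1}-v_n-a\xi_n-b\xi_{n+1}$ and $\eta_n=\xi_n+\delta\pi_n/\nu_0$. Let $k=2\pi/N$ and $\zeta=(e^{\ii k}-1)/k$. The functions
$$v_n(t)=\mathrm{Re}\big(V(\lambda_0kt)\,e^{\ii kn}\big),\qquad\xi_n(t)=k\,\mathrm{Re}\big(X(\lambda_0kt)\,e^{\ii kn}\big)$$
solve this system provided that
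$$V'=-P,\qquad X'=\bar\zeta\,\Big(X+\frac{P}{\nu_0}\Big),\qquad\text{where }P=\zeta V-(a+be^{\ii k})X .$$
We take $V(0)=1$ and $X(0)=0$. Then $\mu(0)=0$ and, since $N\ge3$,
$$\langle v(t),\mu(t)\rangle=\frac k2\,\mathrm{Re}\big(V\overline X\big)(\lambda_0kt).$$

As $N\to\infty$ we have $\zeta\to\ii$. So $(V,X)$ converges, uniformly on bounded intervals, to the solution of
$$V_\infty'=-\ii V_\infty+2\rho\nu_0X_\infty,\qquad X_\infty'=\frac{V_\infty}{\nu_0}+\ii(2\rho-1)X_\infty$$
with the same initial values. With $\omega=\sqrt{\rho^2-2\rho}>0$, this solution is
$$V_\infty(s)=e^{\ii(\rho-1)s}\Big(\cos\omega s-\frac{\ii\rho}{\omega}\sin\omega s\Big),\qquad X_\infty(s)=e^{\ii(\rho-1)s}\,\frac{\sin\omega s}{\nu_0\omega}.$$
Thus $\mathrm{Re}(V_\infty\overline{X_\infty})(s)=\sin(2\omega s)/(2\nu_0\omega)$, which is negative at $s_*=3\pi/(4\omega)$. Fix $N$ large and set $T=s_*/(\lambda_0k)$. Then
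\begin{equation}\label{neg}
\langle v(T),\mu(T)\rangle<0 .
\end{equation}
Keep $N$, $T$ and the initial value $(v(0),0)$ fixed. By continuity, (\ref{neg}) still holds for the linearized system with a small $\gamma>0$. We fix such a $\gamma$, so that $f$ is strictly monotone.

\emph{Step 3: two equilibria.} Let $(u^\theta,m^\theta)$ solve the two differential equations in (\ref{mfg}) forward in time, starting from $(\theta v(0),\bar m)$. The vector field is $C^1$ near the reference trajectory. Hence, for small $\theta$, this solution exists on $[0,T]$, its masses are positive, and
$$w:=u^\theta(T)-\bar u(T)=\theta v(T)+o(\theta),\qquad z:=m^\theta(T)-\bar m=\theta\mu(T)+o(\theta).$$
By (\ref{neg}) we can fix $\theta\ne0$ with $\langle w,z\rangle<0$. In particular $z\ne0$. Define
$$Gx=\frac{\langle w,z\rangle\,x+\langle z,x\rangle\,w-\langle w,x\rangle\,z}{|z|^2},\qquad g(m)=\bar u(T)+G(m-\bar m).$$
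For $x\ne0$ we have $\langle Gx,x\rangle=\langle w,z\rangle|x|^2/|z|^2<0$, so $g$ is strictly monotone. Moreover $Gz=w$. Hence $g(\bar m)=\bar u(T)$ and $g(m^\theta(T))=u^\theta(T)$. The pairs $(\bar u,\bar m)$ and $(u^\theta,m^\theta)$ are two distinct solutions of (\ref{mfg}) with $m^0=\bar m$.\qed

\emph{Remark 4: The construction only needs a strictly convex superlinear cost that is $C^2$ near a rate $\lambda_0$ with $0<4\lambda_0\ell''(\lambda_0)<\alpha+\beta$. For $\ell(\lambda)=\lambda^2/2$ on the whole of $\R_+$, it gives two equilibria whenever $\alpha+\beta>0$. The assumption $\nu>0$ is therefore not an artifact of the method.}

\emph{Remark 5: Theorem \ref{sharp} concerns uniqueness over all graphs and all monotone payoffs. Its counterexample uses a long cycle, a toll that may take negative values, and a terminal payoff that is in general nonlocal. We do not determine the threshold on a given graph, or for local payoffs only.}

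\end{document}
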